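# On the Near-Optimal Success Rate of an Adaptive Covariance Method for Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for adversarial attacks usually bound a surrogate loss that is assumed convex, whereas attacks are judged by their success rate on unseen models. We prove a global guarantee for the success rate itself. Our method makes $\tilde O(d^2)$ hard-label queries in dimension $d$. It returns a perturbation of $L_\infty$ size $O_\eta(\epsilon)$ whose expected success rate is, up to a prescribed additive error, at least $1/2-\eta$ times that of the best perturbation of size $\epsilon$. Rescaled to size $\epsilon$, it keeps a universal constant fraction of the optimum. The guarantee holds at every $\epsilon$ for translation-invariant families of classifiers. It holds for arbitrary classifiers whose inputs carry Gaussian noise of level $\sigma$, at a further additive cost $O_\eta(d\epsilon^2/\sigma^2)$. We show that the ratio $1/2$ is optimal under a standard complexity assumption, that the exponent $2$ is optimal in our query model, and that the noise requirement is necessary up to a logarithmic factor. The proof combines a second-moment step-size with a constructive Grothendieck inequality for losses of negative type.

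## Introduction

Adversarial examples are usually produced by sign-based methods such as FGSM (Goodfellow, Shlens, and Szegedy 2015) and MI-FGSM (Dong et al. 2018). Sign updates can fail even on convex problems (Karimireddy et al. 2019; Parshakova et al. 2026). Long et al. (2024) therefore replaced the sign by a second-moment step-size. They proved an $O(\sqrt T)$ regret bound for the resulting method, AdaMSI-FGM, on convex objectives.

The experiments in that work measure a different quantity: the Attack Success Rate (ASR) on models that the attacker has not seen. As a function of the perturbation, ASR is neither concave nor smooth, and regret on a convex surrogate does not control it. This leaves two questions. (1) Can an efficient attack compete with the globally best perturbation in ASR? (2) Does the second-moment step-size have a provable role without convexity? We answer both affirmatively, using two observations.

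**The success rate has hidden concavity.** Under translation invariance, the ASR of a Gaussian perturbation is a concave function of its covariance, however complicated the classifiers are. Under input noise, the same holds for a nearby function. A second-moment step-size builds a diagonal matrix that bounds the remaining suboptimality.

**A Gaussian perturbation can be made bounded at a dimension-free cost.** A Gaussian vector with coordinates of size $\epsilon$ can have $L_\infty$ norm of order $\epsilon\sqrt{\log d}$, and taking its sign can destroy its effect. We clip it instead, resample the clipping error with a larger variance, and repeat.

The contributions are these:

- We propose AdaCov. It attains $1/2-\eta$ of the optimal ASR with a budget enlarged by a factor independent of $d$, and a constant fraction within the original budget. To our knowledge, this is the first such guarantee that leaves the architecture unrestricted.
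- We give one rounding procedure that preserves a $1-\eta$ fraction of every loss of negative type. It replaces the factor $\sqrt{\log d}$ by $O(\sqrt{\log(1/\eta)})$.
- We prove lower bounds for the ratio, the number of queries and the required noise.

## Related Work

Let $f$ be a random, jointly measurable classifier from $\mathbb R^d$ to a finite label set, and let $x$ be its input. We study

$$\mathrm{OPT}=\max_{\|\delta\|_\infty\le\epsilon}\mathrm{ASR}(\delta),\qquad \mathrm{ASR}(\delta)=\Pr[f(x+\delta)\ne f(x)].\tag{1}$$

A random model describes a transfer attack, and a random image describes a universal perturbation (Moosavi-Dezfooli et al. 2017). We consider two settings.

- **Noisy inputs.** The pair $(f,x_0)$ has an arbitrary law, and $x=x_0+z$ with independent $z\sim\mathcal N(0,\sigma^2I)$. The level $\sigma$ is known.
- **Stationary models.** The input $x$ is fixed, and $\Pr[f(y)=f(y')]$ depends only on $y-y'$. Any network applied to periodic features with independent uniform phases is an example. Here we put $\sigma=\infty$ in all formulas.

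A *pair query* at $\delta\in\mathbb R^d$ draws a fresh surrogate $(f,x)$ and reports whether $f(x-\delta/2)=f(x+\delta/2)$. This is the attacker's only access to the models.

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. Squares and square roots of vectors are element-wise, and $\mathrm{Clip}_M$ clips each coordinate to $[-M,M]$. A variable $X$ is $s$-subgaussian if $\mathbb Ee^{tX}\le e^{s^2t^2/2}$ for all $t$. Running time counts real arithmetic, sampling, scalar root finding and bivariate Gaussian integrals at unit cost.

### Attacks with Provable Guarantees

Long et al. (2024) and Tao et al. (2026) study how coordinate-wise step-sizes stabilize the optimization of a surrogate loss. Bubeck et al. (2021) show that one gradient step attacks a random two-layer network. The closest worst-case result that we know is due to Awasthi, Dutta, and Vijayaraghavan (2019). They attack one explicitly given quadratic classifier, with the budget enlarged by $O(\sqrt{\log d})$. Gaussian gradient estimates (Ilyas et al. 2018) and covariance adaptation (Dong et al. 2019) are established attack heuristics.

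### Relaxation and Rounding on the Cube

Semidefinite relaxation gives constant-factor maximization of convex quadratics (Nesterov 1998) and bilinear forms (Alon and Naor 2006) over the cube. Fast solvers exist when the matrix is given (Lee and Padmanabhan 2020). Cohen et al. (2025) connected the stationary preconditioner of RMSProp to the dual of this relaxation. For quadratic rewards on a Euclidean ball, the $d^2$ scale of noisy value queries appears in Lattimore and Hao (2021) and Huang et al. (2021). The latter use the noisy power method (Hardt and Price 2014), as we do.

**Remark.** Truncation and iterated error correction both occur in proofs of Grothendieck's inequality (Vershynin 2018, Section 3.5; Blei 1987). Grothendieck-type factorization for operators into spaces of measurable functions goes back to Maurey and Pisier (1973); see also Kalton and Montgomery-Smith (1993). Theorem 1 below is an algorithmic relative of those results. It provides an explicit sampler that does not depend on the loss and loses only a factor $1-\eta$.

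## Methodology

In this section we rescale so that $\epsilon=1$. From a pair query we form

$$Y=1-e^{-\|\delta\|^2/(8\sigma^2)}\,\mathbf 1[f(x-\delta/2)=f(x+\delta/2)],\qquad J(\delta)=\mathbb EY.\tag{2}$$

Lemma 1 will show that $J$ is close to ASR and that, for some probability measure $\nu$,

$$J(\delta)=\int\big(1-\cos\langle\omega,\delta\rangle\big)\,d\nu(\omega).\tag{3}$$

Such functions are said to be of negative type. The algorithm never uses $\nu$.

### Adaptation of Covariance

For a covariance $\Sigma\succeq I$, define

$$F(\Sigma)=\mathbb E_{z\sim\mathcal N(0,\Sigma)}J(z)=\int\big(1-e^{-\omega^\top\Sigma\omega/2}\big)d\nu,\qquad H(\Sigma)=\int\omega\omega^\top e^{-\omega^\top\Sigma\omega/2}d\nu.$$

The function $F$ is concave, with gradient $H/2$. The matrix $H(\Sigma)$ decreases as $\Sigma$ increases, and $0\preceq H(\Sigma)\preceq I$ because $re^{-r/2}\le1$. We enlarge $\Sigma$ in directions where $H(\Sigma)$ is large.

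To estimate $H(\Sigma)u$ with few queries, we need a long finite difference with little bias. We obtain it from a randomized form of M. Riesz's interpolation formula. Let $W=(-1)^k(2k+1)\pi/2$ with probability $8/(\pi^2(2k+1)^2)$, for $k\ge0$. Then $\Delta(t)=\mathbb E\sin(Wt)$ is the Fourier series of a triangle wave. It satisfies $\Delta(t)=t$ on $[-1,1]$ and $|\Delta(t)|\le|t|$ everywhere.

Draw independent $z_n\sim\mathcal N(0,\Sigma)$ and $W_n$, and let $Y_n$ be the value (2) at $z_n+W_nu/\tau$. With independent $\xi\sim\mathcal N(0,\rho^2I)$, put

$$\mathrm{Grad}(\Sigma,u)=\frac\tau N\sum_{n=1}^NY_n\Sigma^{-1}z_n+\xi.\tag{4}$$

### Adaptation of Step-Size

Given an average $s_t$ of squared gradient estimates, we update the second moment by

$$v_t=(1-\beta)v_{t-1}+\beta\big(\alpha_t^2s_t+(4d)^{-2}\mathbf 1\big),\qquad D_t=\operatorname{diag}(\sqrt{v_t}),\tag{5}$$

where $v_0=d^{-2}\mathbf 1$ and $\alpha_t>0$ is chosen so that $\operatorname{tr}D_t=1$. By induction, $D_t\succeq I/(4d)$. The trace is therefore below $1$ at $\alpha_t=0$. It increases to infinity with $\alpha_t$, since $s_t>0$ almost surely, so $\alpha_t$ is well defined.

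A *fresh probe of level $t$* is generated, with new randomness and the stored parameters, by

$$u_1=0,\qquad u_{k+1}=\alpha_kD_k^{-1}\mathrm{Grad}(\Sigma_k,u_k)\quad(1\le k<t).\tag{6}$$

### Cascaded Clipping

The sign cannot be used to turn the final Gaussian into a bounded vector. Let $z\in\mathbb R^2$ have unit variances and correlation $\cos\gamma$, and let $\omega=(1,-1)/\sqrt{2-2\cos\gamma}$. Then $\langle\omega,z\rangle$ is standard normal, yet $\langle\omega,\operatorname{sign}z\rangle=0$ with probability $1-\gamma/\pi$.

Our replacement, $\mathrm{Round}(\Gamma_0)$, takes a covariance with diagonal entries at most $1$. Set $A=144/\eta^3$, $M=2\sqrt{\log(3A)}$ and $L=\lceil\log_2\sqrt d\rceil$. For $0\le k<L$, let

$$z_k\sim\mathcal N(0,\Gamma_k),\qquad y_k=\mathrm{Clip}_{2^{-k}M}(z_k),\qquad \Gamma_{k+1}=A^2\operatorname{Cov}(z_k-y_k).\tag{7}$$

At the last level, draw $n\sim\mathcal N(0,I)$ and put $z_L=\Gamma_L^{1/2}n$ and $y_L=\Gamma_L^{1/2}\mathrm{Clip}_M(n)$. The output is $\sum_{k=0}^LU_ky_k$, where each $U_k$ is uniform on $[1,2]$ and all draws are independent.

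Algorithm 1 combines the three parts. In it, $c_0$ is a sufficiently large absolute constant.

**Algorithm 1: Adaptive Covariance Attack (AdaCov)**

**Input:** $\eta\in(0,1/2)$ and $\zeta\in(0,1)$.

**Initialize:** $\ell=\lceil c_0\log(d/(\eta\zeta))\rceil$, $T=\tau=\ell^2$, $\beta=1/\ell$, $\rho=\zeta/(64d)$, $N=\lceil400\tau^2/\rho^2\rceil$, $R=2^{14}/\eta$ and $\Sigma_0=I$.

**For** $t=1,\dots,T$:

1. Draw $\ell$ fresh probes $u$ of level $t$, and let $\hat C_t$ be the average of $uu^\top$.
2. Set $\Sigma_t=\Sigma_{t-1}+(R/T)\hat C_t$.
3. Draw $\ell$ further fresh probes $u$ of level $t$, and let $s_t$ be the average of $\mathrm{Grad}(\Sigma_t,u)^2$.
4. Compute $\alpha_t$, $v_t$ and $D_t$ from (5).

**Output:** $0$ if a diagonal entry of $\Sigma_T$ exceeds $65R$, and $\sqrt{65R}\,\mathrm{Round}(\Sigma_T/(65R))$ otherwise.

## Convergence Analysis

The analysis needs only the following property. All proofs are in the appendix.

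**Assumption 1.** The loss $J$ has the form (3) for a probability measure $\nu$. A query at $\delta$ returns, with fresh randomness, a value $Y\in[0,1]$ of mean $J(\delta)$.

**Lemma 1.** *In both settings, (2) satisfies Assumption 1, and*

$$\Big|\sqrt{J(\delta)}-\sqrt{\mathrm{ASR}(\delta)}\Big|\le\frac{\|\delta\|}{\sqrt8\,\sigma}.$$

Define $\theta(\Sigma)=\max_{\|\delta\|_\infty\le1}\delta^\top H(\Sigma)\delta$. This quantity controls global suboptimality.

**Lemma 2.** *For $\Sigma\succeq I$ and $\|\delta\|_\infty\le1$, we have $J(\delta)\le2F(\Sigma)+\theta(\Sigma)/2$.*

Write $H_t=H(\Sigma_t)$. The probes are described by the covariance recursion

$$C_1=0,\qquad S_t=H_tC_tH_t+\rho^2I,\qquad C_{t+1}=\alpha_t^2D_t^{-1}S_tD_t^{-1}.\tag{8}$$

The next lemma explains the step-size. On average, the probes capture a constant fraction of the curvature that remains available on the cube. The matrices $H_t$ need not commute or change slowly.

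**Lemma 3.** *Suppose that $1/16\le\langle D_t,C_{t+1}\rangle\le4$ for all $t\le T$ and that $\theta(\Sigma_T)\ge\zeta$. Then*

$$\frac1T\sum_{t=1}^T\langle H_t,C_t\rangle\ge\frac{\theta(\Sigma_T)}{1024}.$$

**Lemma 4.** *Under Assumption 1, with probability at least $1-\eta/4$, the diagonal entries of $\Sigma_T$ are at most $65R$ and $\theta(\Sigma_T)\le\max\{\zeta,\eta F(\Sigma_T)\}$.*

**Theorem 1.** *Let $\Gamma_0$ be a covariance with diagonal entries at most $1$, and let $\delta=\mathrm{Round}(\Gamma_0)$. Then $\|\delta\|_\infty\le6M=O(\sqrt{\log(1/\eta)})$, and for every $\omega\in\mathbb R^d$,*

$$\mathbb E\big[1-\cos\langle\omega,\delta\rangle\big]\ge(1-\eta)\big(1-e^{-\omega^\top\Gamma_0\omega/2}\big).$$

This inequality can be integrated against any nonnegative measure. It thus also covers the unbounded losses $\sum_j|\langle a_j,\delta\rangle|^p$ for $0<p<2$. The case $p=1$ is Grothendieck's inequality, with a larger constant.

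**Theorem 2.** *Let Assumption 1 hold. Algorithm 1, run in units of $\epsilon$, makes*

$$O\big(d^2\zeta^{-2}\log^9(d/(\eta\zeta))\big)$$

*queries and runs in polynomial time. Its output satisfies $\|\delta\|_\infty\le B_\eta\epsilon$, where $B_\eta=O(\sqrt{\log(1/\eta)/\eta})$, and*

$$\mathbb EJ(\delta)\ge\Big(\frac12-\eta\Big)\max_{\|\delta'\|_\infty\le\epsilon}J(\delta')-\zeta.$$

**Corollary 1.** *In either setting, this many pair queries suffice to find $\delta$ with $\|\delta\|_\infty\le B_{\eta/2}\,\epsilon$ and*

$$\mathbb E\,\mathrm{ASR}(\delta)\ge\Big(\frac12-\eta\Big)\mathrm{OPT}-O_\eta\Big(\frac{d\epsilon^2}{\sigma^2}\Big)-\zeta.$$

*For an absolute constant $c_1>0$, they also suffice to find $\delta$ with $\|\delta\|_\infty\le\epsilon$ and*

$$\mathbb E\,\mathrm{ASR}(\delta)\ge c_1\,\mathrm{OPT}-\frac{d\epsilon^2}{\sigma^2}-\zeta.$$

*For stationary models, the terms containing $\sigma$ vanish.*

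Three points distinguish this from a regret bound:

- The comparison is with the global maximizer of the success rate.
- The success rate is measured on a fresh draw of the model, so the bound concerns transfer directly.
- No depth, width, margin, Lipschitz constant or smoothness constant appears. Masked gradients do not affect the guarantee.

## Lower Bounds

The next theorem shows that the ratio, the query exponent and the noise requirement come from the problem. In parts (a) and (b), $\epsilon=1$.

**Theorem 3.**

*(a) For every $\gamma\in(0,1/4)$, given an explicit stationary family, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\gamma$ from $\sup_{\delta\in\mathbb R^d}\mathrm{ASR}(\delta)\le1/2+\gamma$.*

*(b) Let a randomized adaptive algorithm make $n$ pair queries and output $\delta$ with $\|\delta\|_\infty\le B$. For every $\kappa\in(0,1)$, there is a stationary family with $\mathrm{OPT}\ge1-\kappa$ and*

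$$\mathbb E\,\mathrm{ASR}(\delta)\le\kappa B+\frac B{\sqrt d}+\frac{\sqrt{6n}}{\kappa^2d}.$$

*(c) In the noisy setting, let $\epsilon\le\sigma$ and $q=d\epsilon^2/\sigma^2$. For every randomized algorithm that reads $n$ labels at points of its choice, there is a single classifier with $\mathrm{OPT}\ge1-2e^{-q/8}$ and $\mathbb E\,\mathrm{ASR}(\delta)\le(n+2)e^{-q/72}$. The output $\delta$ may have any size.*

By (a), unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient attack has a ratio above $1/2$, even with white-box access and an unlimited budget. By (b), any constant ratio at any constant budget needs $\Omega(d^2)$ pair queries. By (c), polynomially many queries give no constant ratio once $q/\log d\to\infty$, while Corollary 1 is effective when $q$ is a small constant.

## Discussion

In the convex analysis of Long et al. (2024), the second moment yields a data-dependent regret bound. Here it finds a diagonal matrix that dominates the curvature of the smoothed loss, and this controls all perturbations in the cube at once. Past directions accumulate in a covariance matrix, where momentum methods accumulate them in a vector.

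The results concern complexity, and we report no experiments. Our constants are large, and queries to the surrogates may leave the $\epsilon$-ball. Surrogates and target must come from the same law. Trained networks are generally not stationary, and the regime $\epsilon\lesssim\sigma/\sqrt d$ lies below common benchmark budgets. We have not determined the best ratio within the exact budget, or the query complexity when surrogate gradients are available.

## Conclusion

For stationary models, and for arbitrary models with sufficiently noisy inputs, the best attack success rate can be approximated efficiently from labels alone. With a constant enlargement of the budget, the optimal ratio is $1/2$, and it is approached with $\tilde\Theta(d^2)$ pair queries. A second-moment step-size finds the covariance of the attack, and cascaded clipping turns it into a bounded perturbation.

## Appendix

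### Proof of Lemma 1

We use Bochner's theorem: a continuous, real, positive definite function $K$ with $K(0)=1$ equals $\int\cos\langle\omega,\cdot\rangle\,d\nu$ for a probability measure $\nu$. For a positive definite function, continuity at $0$ suffices. We apply this to $K=1-J$.

*Stationary models.* Here $J=\mathrm{ASR}$. If $\phi(y)$ is the one-hot encoding of $f(y)$, then $K(y-y')=\mathbb E\langle\phi(y),\phi(y')\rangle$, so $K$ is positive definite. Moreover,

$$J(\delta)=\mathbb E\int_{[0,1]^d}\mathbf 1[f(y+\delta)\ne f(y)]\,dy.$$

This tends to $0$ as $\delta\to0$, by local $L_1$ continuity of translations and dominated convergence.

*Noisy inputs.* Let $p$ be the density of $\mathcal N(0,\sigma^2I)$, let $\phi(z)$ encode $f(x_0+z)$, and put $\Psi=\sqrt p\,\phi$. We have

$$\sqrt{p(z-\delta/2)\,p(z+\delta/2)}=e^{-\|\delta\|^2/(8\sigma^2)}p(z).$$

Hence $K(\delta)=\mathbb E\int\langle\Psi(z),\Psi(z+\delta)\rangle\,dz$. This is an autocorrelation in $L_2$, so it is continuous and positive definite, with $K(0)=1$.

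In the same $L_2$ space, $\sqrt{2J(\delta)}$ is the norm of $\Psi(\cdot+\delta)-\Psi$, and $\sqrt{2\,\mathrm{ASR}(\delta)}$ is the norm of $\sqrt p\,\phi(\cdot+\delta)-\Psi$. The squared distance between these two functions is

$$\int\big(\sqrt{p(z+\delta)}-\sqrt{p(z)}\big)^2dz=2\big(1-e^{-\|\delta\|^2/(8\sigma^2)}\big)\le\frac{\|\delta\|^2}{4\sigma^2}.$$

The triangle inequality completes the proof. ∎

### Proof of Lemma 2

For $w\in[0,1]$, we have $1-\cos t\le\min\{2,t^2/2\}\le2(1-w)+wt^2/2$. Take $t=\langle\omega,\delta\rangle$ and $w=e^{-\omega^\top\Sigma\omega/2}$, and integrate. ∎

### Proof of Lemma 3

Write $\theta=\theta(\Sigma_T)$, $h_t=\langle H_t,C_t\rangle$ and $\lambda_t=\lambda_{\max}(D_t^{-1/2}H_tD_t^{-1/2})$. Since $H_T\preceq H_t\preceq I$, $\operatorname{tr}D_t=1$ and $D_t\succeq I/(4d)$, we have

$$\theta\le\lambda_t\le4d.$$

By (5), $D_t\succeq\sqrt{1-\beta}\,D_{t-1}$. Also $(1-\beta)^{\ell/2}\ge1/2$. Thus $\lambda_t\le2\lambda_k$ whenever $k\le t\le k+\ell$. We take $c_0$ large enough that $2^\ell\ge4d/\rho^2\ge2d/\zeta$.

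*Step 1: a small step-size forces large curvature.* We have $H_tD_t^{-1}H_t\preceq\lambda_tH_t$ and $\operatorname{tr}D_t^{-1}\le4d^2$. Therefore

$$\frac1{16}\le\langle D_t,C_{t+1}\rangle=\alpha_t^2\operatorname{tr}(D_t^{-1}S_t)\le\alpha_t^2(\lambda_th_t+4d^2\rho^2).$$

Put $\bar h_t=h_t+\theta/1024$. Since $4d^2\rho^2=\zeta^2/1024\le\lambda_t\theta/1024$, we obtain

$$\bar h_t\ge\frac1{16\alpha_t^2\lambda_t}.\tag{9}$$

*Step 2: the step-sizes are small on average.* Consider the window from $a=(j-1)\ell+1$ to $b=j\ell$, and put $\Lambda_j=\lambda_b$. Choose $w_b$ with $w_b^\top D_bw_b=1$ and $w_b^\top H_bw_b=\Lambda_j$. Going backward in time, define

$$w_{t-1}=D_{t-1}^{-1}H_tw_t,\qquad r_t=\frac{w_t^\top H_tw_t}{w_t^\top D_tw_t}.$$

Fix $t$ with $a<t\le b$. The numbers $m_k=w_t^\top D_{t-1}(D_{t-1}^{-1}H_t)^kw_t$ are moments of a positive semidefinite matrix, so the Cauchy–Schwarz inequality gives

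$$\frac{m_3}{m_2}\ge\frac{m_2}{m_1}\ge\frac{m_1}{m_0}\ge\sqrt{1-\beta}\,r_t.$$

Now $w_{t-1}^\top D_{t-1}w_{t-1}=m_2$, and $w_{t-1}^\top H_{t-1}w_{t-1}\ge m_3$ because $H_{t-1}\succeq H_t$. Hence $r_{t-1}\ge\sqrt{1-\beta}\,r_t$. Throughout the window, all three ratios are therefore at least $\Lambda_j/2$, and each backward step multiplies $w_t^\top H_tw_t$ by at least $(\Lambda_j/2)^2$. Consequently,

$$\|w_a\|^2\ge w_a^\top H_aw_a\ge(\Lambda_j/2)^{2\ell-2}\Lambda_j\ge(\Lambda_j/2)^{2\ell}/d.$$

Let $y=D_bw_b$. Unroll (8) and keep only the term $\rho^2I$ added at time $a$. This gives

$$4\ge\langle D_b,C_{b+1}\rangle\ge y^\top C_{b+1}y\ge\rho^2\|w_a\|^2\prod_{t=a}^b\alpha_t^2.$$

Since $4d/\rho^2\le2^\ell$, it follows that

$$\prod_{t=a}^b\alpha_t^2\le(8/\Lambda_j^2)^\ell.\tag{10}$$

*Step 3: combining the windows.* Put $\Lambda_0=2d$, so that $\lambda_t\le2\Lambda_{j-1}$ in every window $j$. By (9) and (10),

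$$\prod_{t=1}^T\bar h_t\ge\prod_{j=1}^{\ell}\Big(\frac{\Lambda_j^2}{256\Lambda_{j-1}}\Big)^\ell\ge\Big(\frac\theta{256}\Big)^T\Big(\frac\theta{2d}\Big)^\ell\ge\Big(\frac\theta{512}\Big)^T.$$

By the arithmetic–geometric mean inequality, the average of $\bar h_t$ is at least $\theta/512$. Subtracting $\theta/1024$ proves the lemma. ∎

### Proof of Lemma 4

*Step 1: an ideal run.* For $z\sim\mathcal N(0,\Sigma)$, we have $\mathbb E[e^{i\langle\omega,z\rangle}\Sigma^{-1}z]=i\omega e^{-\omega^\top\Sigma\omega/2}$. Together with (3), this gives

$$\mathbb E\,\mathrm{Grad}(\Sigma,u)=\int\omega\,\tau\Delta\big(\langle\omega,u\rangle/\tau\big)\,e^{-\omega^\top\Sigma\omega/2}d\nu.$$

So $\mathrm{Grad}(\Sigma,u)=H(\Sigma)u+\mathrm{bias}+e+\xi$, where $e$ is the centered sampling error and

$$\|\mathrm{bias}\|\le2\int\|\omega\|\,|\langle\omega,u\rangle|\,\mathbf 1\big[|\langle\omega,u\rangle|>\tau\big]\,e^{-\omega^\top\Sigma\omega/2}d\nu.\tag{11}$$

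We first analyze the *ideal run*, in which the bias is removed from every call.

*Step 2: concentration.* Fix a vector $a$. The variable $Z=Y_n\langle a,\Sigma^{-1}z_n\rangle$ is bounded in absolute value by that of a centered Gaussian with variance at most $\|a\|^2$. By symmetrization,

$$\mathbb Ee^{t(Z-\mathbb EZ)}\le\mathbb E\cosh(2tZ)\le e^{2t^2\|a\|^2}.$$

By the choice of $N$, the variable $\langle a,e\rangle$ is thus $(\rho\|a\|/10)$-subgaussian given $\Sigma$ and $u$.

Condition on the history before a fresh probe is generated. By (6), the probe is $u_t=\sum_{k<t}Q_k(e_k+\xi_k)$, with fixed matrices satisfying $\rho^2\sum_kQ_kQ_k^\top=C_t$. The $e_k$ are martingale differences. Hence, with $s^2=a^\top C_ta$,

$$\langle a,u_t\rangle=G+E,\qquad G\sim\mathcal N(0,s^2),\qquad E\text{ is }(s/10)\text{-subgaussian}.\tag{12}$$

The same holds for the ideal value of $\mathrm{Grad}(\Sigma_t,u_t)$, with $S_t$ in place of $C_t$.

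Take $\ell$ independent copies of (12). By Chernoff bounds, except with probability $3e^{-c\ell}$ for an absolute $c>0$, the root mean square of $G$ lies in $[0.9s,1.1s]$ and that of $E$ is at most $0.4s$. The mean square of $G+E$ then lies in $[s^2/4,4s^2]$.

Let $\mathcal B_t=\{\omega:\omega^\top\hat C_t\omega<\omega^\top C_t\omega/4\}$. By Fubini's theorem, $\mathbb E\,\nu(\mathcal B_t)\le3e^{-c\ell}$. Let $\mathcal E$ be the event that, for all $t\le T$ and $i\le d$,

$$\tfrac14S_{t,ii}\le s_{t,i}\le4S_{t,ii},\qquad\hat C_{t,ii}\le4C_{t,ii},\qquad\nu(\mathcal B_t)\le e^{-c\ell/2}.$$

A union bound and Markov's inequality give $\Pr[\mathcal E^c]\le9dTe^{-c\ell/2}$.

*Step 3: consequences of the second-moment update.* Write $p_i=\sqrt{v_{t,i}}$ and $p_i'=\sqrt{v_{t-1,i}}$. Divide coordinate $i$ of (5) by $p_i$ and sum:

$$1=(1-\beta)\sum_i\frac{p_i'^2}{p_i}+\beta\alpha_t^2\sum_i\frac{s_{t,i}}{p_i}+\beta\sum_i\frac{(4d)^{-2}}{p_i}.$$

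The first term is at least $1-\beta$ by Cauchy–Schwarz. It is at most $\sqrt{1-\beta}\le1-\beta/2$, because $p_i\ge\sqrt{1-\beta}\,p_i'$. The last term lies in $[0,\beta/4]$. Hence $\alpha_t^2\sum_is_{t,i}/p_i\in[1/4,1]$. Whenever the conditions of $\mathcal E$ hold in round $t$, it follows that

$$\tfrac1{16}\le\langle D_t,C_{t+1}\rangle\le4,\qquad\operatorname{tr}C_{t+1}\le16d.\tag{13}$$

Next, (5) and the inequality $1-r\le-\log r$ give

$$\sum_{t=1}^T\frac{\alpha_t^2s_{t,i}}{v_{t,i}}\le\frac1\beta\sum_{t=1}^T\log\frac{v_{t,i}}{(1-\beta)v_{t-1,i}}\le2\ell\log d+2T\le4T.$$

We have $\hat C_1=0$, and on $\mathcal E$ we have $\hat C_{t+1,ii}\le16\alpha_t^2s_{t,i}/v_{t,i}$. Therefore $\Sigma_{T,ii}\le1+64R\le65R$.

*Step 4: progress.* Using $e^r-1\ge r$, and then discarding $\mathcal B_t$, we get

$$F(\Sigma_t)-F(\Sigma_{t-1})\ge\frac R{2T}\langle H_t,\hat C_t\rangle\ge\frac R{8T}\Big(\langle H_t,C_t\rangle-\nu(\mathcal B_t)\operatorname{tr}C_t\Big).$$

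The second inequality uses $\omega^\top C_t\omega\,e^{-\|\omega\|^2/2}\le\operatorname{tr}C_t$. For large $c_0$, we have $16de^{-c\ell/2}\le\zeta/2048$. If $\mathcal E$ holds and $\theta(\Sigma_T)\ge\zeta$, then (13) and Lemma 3 give

$$F(\Sigma_T)\ge\frac R8\cdot\frac{\theta(\Sigma_T)}{2048}=\frac{\theta(\Sigma_T)}\eta.$$

So the ideal run satisfies both conclusions on $\mathcal E$.

*Step 5: returning to the real run.* Because $\xi$ is independent Gaussian noise, a real call and an ideal call on the same input differ by at most $\|\mathrm{bias}\|/\rho$ in total variation. Couple the two runs optimally, one call at a time.

Consider an ideal call at $(\Sigma_k,u_k)$. Condition on the history before its probe began, which determines $\Sigma_k$, and suppose that no condition of $\mathcal E$ has failed so far. Put $s^2=\omega^\top C_k\omega$, so that $s^2\le16d\|\omega\|^2$ by (13). Frequencies with $s=0$ contribute nothing to (11). For the others, $X=\langle\omega,u_k\rangle$ is $1.1s$-subgaussian by (12), and Cauchy–Schwarz gives

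$$\mathbb E\big[|X|\,\mathbf 1[|X|>\tau]\big]\le2s\,e^{-\tau^2/(8s^2)}.$$

For $\omega\notin\mathcal B_k$, we have $\omega^\top\Sigma_k\omega\ge\|\omega\|^2+s^2/(4T)$, and

$$\frac{\tau^2}{8s^2}+\frac{s^2}{8T}\ge\frac{\tau}{4\sqrt T}=\frac\ell4.$$

For $\omega\in\mathcal B_k$, we use only $\Sigma_k\succeq I$. Substituting into (11) yields

$$\mathbb E\|\mathrm{bias}\|\le16\sqrt d\,\big(e^{-\ell/4}+e^{-c\ell/2}\big).$$

There are $\ell T^2=\ell^5$ calls in total. The probability that $\mathcal E$ fails or the runs differ is therefore at most

$$9dTe^{-c\ell/2}+16\ell^5\sqrt d\,\rho^{-1}\big(e^{-\ell/4}+e^{-c\ell/2}\big).$$

This is at most $\eta/4$ for large $c_0$. ∎

### Proof of Theorem 1

*Size.* For a standard normal $Z$, let $r^2=\mathbb E(|Z|-M)_+^2$. The tail bound $\Pr[|Z|>t]\le e^{-t^2/2}$ gives $r^2\le2e^{-M^2/2}$, so $A^2r^2\le1/4$. By induction in (7), $\Gamma_{k,ii}\le4^{-k}$. Thus $\|y_L\|_\infty\le2^{-L}M\sqrt d\le M$, and

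$$\|\delta\|_\infty\le2(2M+M)=6M.$$

*Choice of a level.* Extend (7) by $\Gamma_{L+1}=A^2\operatorname{Cov}(z_L-y_L)=A^2r^2\Gamma_L\preceq\Gamma_L$. Fix $\omega$, and choose $k\in\{0,\dots,L\}$ maximizing $a^2=\omega^\top\Gamma_k\omega$. Then $a^2\ge\omega^\top\Gamma_0\omega$ and $a^2\ge\omega^\top\Gamma_{k+1}\omega$. With $G=\langle\omega,z_k\rangle$ and $X=\langle\omega,y_k\rangle$, this gives

$$G\sim\mathcal N(0,a^2),\qquad\mathbb E(X-G)^2\le a^2/A^2.$$

The summands of $\delta$ are independent, so their characteristic functions multiply. Each is real by symmetry and has modulus at most $1$. Hence $\mathbb E\cos\langle\omega,\delta\rangle\le|\chi|$, where $\chi=\mathbb E\cos(U_kX)$. It suffices to show that

$$1-|\chi|\ge(1-\eta)\big(1-e^{-a^2/2}\big).\tag{14}$$

*Case $a\le24/\eta^2$.* Use $|\cos s-\cos t|\le|s-t|\min\{1,|s+t|/2\}$, together with $U_k\le2$ and $\mathbb E(X+G)^2\le9a^2$. By Cauchy–Schwarz,

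$$|\chi-\mathbb E\cos(U_kG)|\le\frac{\min\{2a,6a^2\}}A\le\frac\eta3\min\{1,a^2\}\le\eta\big(1-e^{-a^2/2}\big).$$

Since $U_k\ge1$, we also have $0\le\mathbb E\cos(U_kG)\le e^{-a^2/2}$. This proves (14).

*Case $a>24/\eta^2$.* For $t\ne0$, we have $|\mathbb E\cos(U_kt)|\le2/|t|$. Since $4/\eta<\eta a/6$,

$$|\chi|\le\frac\eta2+\Pr\Big[|X|\le\frac4\eta\Big]\le\frac\eta2+\Pr\Big[|G|\le\frac{\eta a}3\Big]+\Pr\Big[|X-G|\ge\frac{\eta a}6\Big].$$

The right side is at most $\eta/2+\eta/3+36/(\eta A)^2\le\eta$. This again proves (14). ∎

### Proof of Theorem 2

Take $\epsilon=1$, and let $J^*$ be the maximum of $J$ on the cube. The algorithm makes $\ell^5N$ queries, which is the stated bound, and performs polynomially many other operations. By Theorem 1, its output has size at most $B_\eta=6M\sqrt{65R}$.

On the event of Lemma 4, Lemma 2 gives $J^*\le(2+\eta/2)F(\Sigma_T)+\zeta/2$. Hence

$$F(\Sigma_T)\ge(1/2-\eta/8)J^*-\zeta/4.$$

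Apply Theorem 1 at the frequency $\sqrt{65R}\,\omega$ and integrate against $\nu$. On the same event, this gives $\mathbb E[J(\delta)\mid\Sigma_T]\ge(1-\eta)F(\Sigma_T)$. The theorem follows because $J\ge0$ and

$$(1-\eta)(1-\eta/4)(1/2-\eta/8)\ge1/2-\eta.\qquad∎$$

### Proof of Corollary 1

For $a,b\ge0$ and $\gamma\in(0,1)$, we have $(a-b)_+^2\ge(1-\gamma)a^2-b^2/\gamma$. Lemma 1 therefore gives

$$\mathrm{ASR}(\delta)\ge(1-\gamma)J(\delta)-\frac{\|\delta\|^2}{8\gamma\sigma^2},\tag{15}$$

and the same inequality with $J$ and ASR exchanged.

For the first claim, run Algorithm 1 with parameter $\eta/2$ and take $\gamma=\eta/2$. Apply (15) at the output, and its counterpart at a maximizer of (1). The resulting ratio is $(1-\gamma)^2(1/2-\gamma)\ge1/2-\eta$, and both squared norms are $O_\eta(d\epsilon^2)$.

For the second claim, run Algorithm 1 with $\eta=1/4$ and divide its output by $n=\lceil B_{1/4}\rceil$. Since $1-\cos(nt)\le n^2(1-\cos t)$, we have $J(\delta/n)\ge J(\delta)/n^2$. Taking $\gamma=1/2$ in (15) and its counterpart gives the claim with $c_1=1/(16n^2)$. ∎

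### Proof of Theorem 3

Parts (a) and (b) use the classifiers $f(y)=\lfloor\langle\omega,y\rangle+\varphi\rfloor\bmod2$, where $\omega$ is random and $\varphi$ is independent and uniform on $[0,2)$. These families are stationary. Put $\chi(\delta)=\mathbb E\cos(\pi\langle\omega,\delta\rangle)$. Averaging over $\varphi$ and expanding in a Fourier series gives

$$\mathrm{ASR}(\delta)=\mathbb E\operatorname{dist}(\langle\omega,\delta\rangle,2\mathbb Z)=\frac12-\frac12\sum_{k=1,3,5,\dots}\frac8{\pi^2k^2}\chi(k\delta).\tag{16}$$

The coefficients $8/(\pi^2k^2)$ sum to $1$.

**(a)** Håstad (2001) proved the following for every small $\gamma>0$. Given linear equations modulo $2$ with exactly three variables each, it is NP-hard to distinguish systems in which a $1-\gamma$ fraction can be satisfied from systems in which at most a $1/2+\gamma$ fraction can. We may assume that each right-hand side occurs in at least a third of the equations. Otherwise a constant assignment satisfies more than two thirds, which decides the instance.

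For $b\in\{0,1\}$, let $a^b$ be the coefficient vector of a random equation with right-hand side $b$. Let each coordinate of $n$ be the difference of two uniform elements of $\{1,\dots,m\}$, where $m=\lceil\gamma^{-2}\rceil$. All choices are independent. Set $\omega=a^0+a^1+2n$. Then

$$\chi(\delta)=\mathbb E\cos\big(\pi\langle a^0+a^1,\delta\rangle\big)\cdot\prod_{i=1}^d\Big(\frac{\sin\pi m\delta_i}{m\sin\pi\delta_i}\Big)^2.\tag{17}$$

Each factor of the product lies in $[0,1]$, and equals $1$ at integers.

In the first case, a good assignment $\delta\in\{0,1\}^d$ makes $\langle\omega,\delta\rangle$ odd with probability at least $1-6\gamma$. Hence $\mathrm{OPT}\ge1-6\gamma$.

In the second case, first let $\delta$ be an integer vector. The expectation in (17) equals $-\mu_0\mu_1$, where $\mu_b$ is the satisfied fraction minus the unsatisfied fraction among equations with right-hand side $b$. Complementing the assignment negates both $\mu_0$ and $\mu_1$. So if $\mu_0\mu_1>0$, we may take both to be positive. A weighted average of them is at most $2\gamma$, which forces $\mu_0\mu_1\le2\gamma$.

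If every $\delta_i$ is within $\gamma$ of an integer, the expectation in (17) is therefore at least $-2\gamma-6\pi\gamma$. Otherwise the product is at most $(2m\gamma)^{-2}\le\gamma$. Thus $\chi\ge-21\gamma$ on $\mathbb R^d$, and (16) gives $\mathrm{ASR}\le1/2+11\gamma$ everywhere. Replacing $\gamma$ by $\gamma/11$ proves (a).

**(b)** For $w\in\{\pm1\}^d$, let $\omega\sim\mathcal N(w/d,\kappa^2I/d)$. With $Z$ standard normal,

$$\mathrm{ASR}(\delta)=\psi_r(m):=\mathbb E\operatorname{dist}(m+rZ,2\mathbb Z),\qquad m=\frac{\langle w,\delta\rangle}d,\qquad r=\frac{\kappa\|\delta\|}{\sqrt d}.$$

Taking $\delta=w$ shows that $\mathrm{OPT}\ge1-\kappa$.

Let $\delta\ne0$ and $\bar r=\min\{r,1\}$. The function $\psi_r$ is even. The distance function is $1$-Lipschitz with values in $[0,1]$, so Gaussian integration by parts gives $|\psi_r''|\le\min\{r^{-1},r^{-2}\}$. Hence

$$|\psi_r(m)-\psi_r(0)|\le\tfrac12\bar r\,(m/r)^2.$$

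The density of $m+rZ$ modulo $2$ is at most $1/2+0.4/r$. So the distance exceeds $\bar r/4$ with probability at least $1/2$, and $\psi_r\ge\bar r/8$. Since $1-\psi_r(m)=\psi_r(m+1)$, we get $\psi_r(1-\psi_r)\ge\bar r/16$. Therefore

$$\mathrm{KL}\big(\mathrm{Ber}(\psi_r(0))\,\|\,\mathrm{Ber}(\psi_r(m))\big)\le\frac{(\psi_r(m)-\psi_r(0))^2}{\psi_r(m)(1-\psi_r(m))}\le4(m/r)^4.$$

For uniform $w$, the right side has mean at most $12/(\kappa^4d^2)$.

Compare with the reference model $w=0$, under which the queries do not depend on $w$. By the chain rule and Pinsker's inequality, the total variation distance between the two transcripts is at most $\sqrt{6n}/(\kappa^2d)$ on average over $w$. An output $\delta$ produced under the reference model is independent of $w$, so

$$\mathbb E\psi_r(m)\le\mathbb E(|m|+r)\le B/\sqrt d+\kappa B.$$

Adding the two bounds proves the claim on average over $w$, and hence for some $w$.

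**(c)** Rescale so that $\sigma=1$, and take $x_0=0$. For uniform $w\in\{\pm1\}^d$, let

$$f_w(y)=\mathbf 1\big[\langle w,y\rangle\ge\epsilon d/2\ \text{ and }\ \|y\|\le3\sqrt d\big].$$

The perturbation $\epsilon w$ changes the label of the input $z$ whenever $|\langle w,z\rangle|<\epsilon d/2$ and $\|z\|\le2\sqrt d$. Hence

$$\mathrm{OPT}\ge1-e^{-q/8}-e^{-d/2}\ge1-2e^{-q/8}.$$

For every fixed $y$, Hoeffding's inequality gives $\Pr_w[f_w(y)=1]\le e^{-q/72}$. Run the algorithm with all answers set to $0$. Its $n$ queries and its output $\delta$ are then independent of $w$. Except with probability $(n+2)e^{-q/72}$, the classifier $f_w$ vanishes at all these queries, at $z$ and at $z+\delta$. In that event the true run is the same and the attack fails. The bound follows on average over $w$, and hence for some $w$. ∎
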